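\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\PoI}{PoI}

\title{How much does a uniform price lose on a sharing network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform sells access to users with private valuations, and the service that a user receives depends on who else joins. Li, Courcoubetis, Duan and Weber showed that a single price is asymptotically optimal in models where only the number of participants matters. We determine what simple pricing loses when service depends on a network.

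Let service be linear in the participation of neighbours in an undirected network. Let valuations be i.i.d.\ with distribution $F$, bounded virtual values, and a monotone hazard rate that is smooth with positive slope at the interior maximizer $p$ of $p(1-F(p))^2$. Charging every user $p$ per unit of service then loses at most a constant per user against the optimal mechanism, on every unweighted graph with bounded admission costs. When link weights and costs are small relative to degrees, we find the leading term of the loss exactly, in terms of a resolvent of the network. For uniform valuations and graphs of growing minimum degree, the loss per user is asymptotically between $2/81$ and $4/81$. Complete graphs and complete bipartite graphs attain the two ends.

We also treat directed networks, nonlinear Lipschitz service functions, and independent regular valuations with square-integrable virtual values. Here personalized posted prices lose $O(d^{-1/2})$ per user when each user has at most $d$ incoming and $d$ outgoing links of weight $1/d$. This order cannot be improved.
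\end{abstract}

\section{Introduction}

On a sharing platform, a user's benefit depends on which other users have joined. A member of a WiFi community gains from hotspots near the places she visits, and a member of a messaging service gains from her own contacts. The platform may know this network, but it does not know what users are willing to pay. To maximize profit it should collect a report from every user and then solve a combinatorial problem to decide whom to admit. In practice it announces a price. We ask how much profit it gives up.

Li, Courcoubetis, Duan and Weber \cite{LCDW} study this question when service is a function of the number of participants. For uniform valuations and three service functions, they prove that a single price earns a fraction of the optimal profit that tends to one. This continues work on excludable public goods \cite{Norman,CW}, and Meisner and Pillath \cite{MP} describe the optimal mechanism in a more general model of the same kind. In these models the mechanism admits the $m$ highest types, so one only has to control the random number $m$. On a network there is no such reduction. For local externalities, Hartline, Mirrokni and Sundararajan \cite{HMS} and Haghpanah, Immorlica, Mirrokni and Munagala \cite{HIMM} obtain constant-factor approximations to optimal marketing strategies and optimal auctions, respectively. In a linear-quadratic model with complete information, Candogan, Bimpikis and Ozdaglar \cite{CBO} show that optimal prices do not depend on the network if it is symmetric, and Huang, Mani and Wang \cite{HMW} compare uniform and discriminatory prices on random networks. We know of no earlier result in which prices lose a vanishing fraction of the optimal mechanism's profit on arbitrary networks of large degree.

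The closest technical work concerns sampling. Bei and Wu \cite{BW} and Bender and Krauthgamer \cite{BK} bound the gain from re-optimizing a multilinear objective of fixed degree after its variables are randomly sampled or reweighted. They reduce the comparison of two optima to one of support functions, apply symmetrization and contraction, and obtain square-root rates. Our Lemma~\ref{lem:comp} follows this plan, using an interpolation that allows any degree and carries a penalty term. The penalty is what takes us below the square-root rate. It plays the role of the offset in \cite{LRS}. Measuring an objective by the width of its set of gradients comes from the theory of mean-field approximation \cite{Eldan,Augeri}.

We prove the following.
\begin{itemize}
\item \emph{Posted prices on arbitrary networks} (Section~\ref{sec:general}). For independent regular valuations with square-integrable virtual values, we bound the loss of personalized posted prices under any externality. If service is a Lipschitz function of weighted participation, the loss is at most a constant times the sum of the Euclidean norms of the rows and columns of the weight matrix.
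\item \emph{One price, chosen without knowing the network} (Section~\ref{sec:single}). Suppose also that valuations are i.i.d.\ with a monotone hazard rate and that costs are zero. Then one price achieves a bound of the same order, for linear service on every undirected network and for smooth increasing concave service on every regular undirected network. The order is tight for exponential valuations. A decreasing hazard rate can make every single price lose a constant fraction.
\item \emph{The exact loss} (Section~\ref{sec:exact}). This is the main result. It concerns linear service on undirected networks, with bounded virtual values and a monotone hazard rate that has positive slope at the price (Assumption~\ref{ass}). On unweighted graphs with bounded costs the loss is $O(1)$ per user. On weighted networks whose links and costs are small relative to degrees, we determine its leading term, including the constant. No expansion, density or limiting structure is required of the network.
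\end{itemize}

\section{System Model}

There are $n$ users, and $x\in\{0,1\}^n$ records who participates. A participant $i$ receives service $\phi_i(x)\ge0$, where $\phi_i$ does not depend on $x_i$. Her payoff is $\theta_ix_i\phi_i(x)$ minus her payment. Admitting her costs the platform $c_i\ge0$.

The valuations $\theta_i\ge0$ are private and independent. Each has a finite mean and a distribution $F_i$ supported on an interval, with positive density in its interior. Write $S_i=1-F_i$, let $h_i=F_i'/S_i$ be the hazard rate, and let
\[
g_i=\theta_i-1/h_i(\theta_i)
\]
be the virtual value. Throughout, valuations are \emph{regular}, meaning that $g_i$ is nondecreasing in $\theta_i$, and
\[
\Gamma:=\max_i(\E g_i^2)^{1/2}<\infty .
\]
When valuations are i.i.d.\ we drop the index from $F,S,h$.

\subsection{Network Externalities}

A \emph{network} is a real matrix $W=(w_{ij})$ with zero diagonal. Its rows are $w_{i\cdot}$, its columns are $w_{\cdot j}$, and $\|\cdot\|$ is the Euclidean norm. We mainly consider
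\begin{equation}\label{eq:service}
\phi_i(x)=\psi_i\big((Wx)_i\big),\qquad \psi_i:\R\to[0,\infty)\ \text{is $1$-Lipschitz}.
\end{equation}
A network is \emph{undirected} if $W$ is symmetric and nonnegative. We then put $d_i=\sum_jw_{ij}$ and $D=\operatorname{diag}(d_i)$, and assume $d_i>0$. Service is \emph{linear} if $\phi_i(x)=(Wx)_i$.

Linear service on the complete graph is Metcalfe's law. Weights inversely proportional to social distance give a network form of Zipf's law. The function $\psi_i(u)=1-e^{-u}$, $u\ge0$, models bounded coverage. A user whose column is zero is a pure consumer, as in the two-sided market of \cite{LCDW}.

\subsection{Mechanisms and Prices}

Let $\Pi_D$ be the largest expected profit of a Bayesian incentive compatible, interim individually rational mechanism. This is the differentiated pricing benchmark of \cite{LCDW}.

With \emph{posted prices} $t_1,\dots,t_n\in[0,\infty]$, users decide simultaneously whether to join, and a participant pays $t_i\phi_i(x)$. Joining exactly when $\theta_i\ge t_i$ is a dominant strategy, as with the insulating tariffs of Weyl \cite{Weyl}. The flat fees $t_i\E\phi_i(x)$ support the same behaviour and profit as a Bayesian equilibrium. Let $\Pi_P$ be the largest profit from posted prices. A \emph{uniform price} has all $t_i$ equal.

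\begin{proposition}\label{prop:virtual}
Let $H(x)=\sum_ix_i\big(g_i\phi_i(x)-c_i\big)$. Then $\Pi_D=\E\max_xH(x)$. Moreover, $\Pi_P$ is the maximum of $\E H(x)$ over local rules, in which each $x_i$ depends only on $\theta_i$ and on private randomness.
\end{proposition}

This is Myerson's argument \cite{Myerson}, recalled in Appendix~\ref{app:virtual}. The mechanism's only advantage is thus that it can admit or reject one user in response to the valuations of others.

\section{Posted Pricing for General Externalities}\label{sec:general}

Let $\partial_j\phi_i(x)$ be the change in $\phi_i(x)$ when $x_j$ goes from $0$ to $1$. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, independent of everything else.

\begin{theorem}\label{thm:general}
For arbitrary service functions and costs,
\begin{equation}\label{eq:width}
\Pi_D-\Pi_P\le 2\,\E\max_x\sum_i\zeta_ig_i\phi_i(x)
+4\Gamma\sum_i\E\max_x\Big|\sum_j\zeta_j\partial_j\phi_i(x)\Big|.
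\end{equation}
If service has the form \eqref{eq:service}, then
\begin{equation}\label{eq:norms}
\Pi_D-\Pi_P\le 7\Gamma\sum_i\|w_{i\cdot}\|+\Gamma\sum_j\|w_{\cdot j}\|.
\end{equation}
\end{theorem}

Appendix~\ref{app:general} contains the proof. If every user has at most $d$ incoming and $d$ outgoing links of weight $1/d$, the loss is at most $8\Gamma/\sqrt d$ per user, however large $n$ is. The weights may have either sign, and the $\psi_i$ need not be monotone or concave. The bound \eqref{eq:norms} is informative when service is made up of many small contributions.

\section{Uniform Pricing for Undirected Networks}\label{sec:single}

From now on the network is undirected and valuations are i.i.d. Let $R(u)=uS^{-1}(u)$ be the revenue curve, where $S^{-1}$ takes values in the support and $R(0)=0$. Regularity makes $R$ concave. We write $\Pi_U$ for the profit of the uniform price named in each statement.

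\subsection{A Price That Does Not Depend on the Network}

\begin{theorem}\label{thm:single}
Let $h$ be nondecreasing, let costs be zero, and let $\phi_i(x)=\psi((Wx)_i)$. Suppose that either
\begin{enumerate}
\item[(a)] $\psi(u)=u$ for $u\ge0$; or
\item[(b)] all $d_i=1$, and on $[0,1]$ the function $\psi$ is nonnegative, nondecreasing, concave, differentiable, $1$-Lipschitz and not identically zero.
\end{enumerate}
Let $q$ maximize $R(u)\psi(u)$ on $[0,1]$. Then the uniform price $p=S^{-1}(q)$ satisfies
\[
\Pi_D-\Pi_U\le9\Gamma\sum_i\|w_{i\cdot}\|.
\]
In case (a), $p$ maximizes $tS(t)^2$ and $\Pi_U=\Pi_P=pq^2\sum_id_i$.
\end{theorem}

See Appendix~\ref{app:single} for the proof. In case (a), on an unweighted graph of average degree $\bar d$, the relative loss is $O(\bar d^{-1/2})$. The next proposition, proved in Appendix~\ref{app:sharp}, shows that this rate is tight and that the hazard rate condition cannot simply be dropped.

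\begin{proposition}\label{prop:sharp}
Take linear service and zero costs on the complete bipartite graph $K_{d,d}$.
\begin{enumerate}
\item[(i)] If $S(t)=e^{-t}$, then $\Pi_D-\Pi_P=\Theta(d^{3/2})$ as $d\to\infty$. The bound \eqref{eq:norms} and the bound of Theorem~\ref{thm:single} are therefore tight up to a constant.
\item[(ii)] If $h$ is strictly decreasing near an interior maximizer of $tS(t)^2$, there is $\kappa>0$ such that, for all $d$, every uniform price earns at most $(1-\kappa)\Pi_D$.
\end{enumerate}
\end{proposition}

Part (ii) applies, for example, to $S(t)=(1+t)^{-3}$.

\subsection{Price of Information}

In the setting of Theorem~\ref{thm:single}, a platform that knew the valuations would admit everyone and collect the whole surplus, whose mean is $\psi(1)\,\E\theta_1\sum_id_i$. Following \cite{LCDW}, the price of information is the limit of the ratio of this profit to $\Pi_D$.

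\begin{corollary}\label{cor:poi}
Fix $F$ and $\psi$ as in Theorem~\ref{thm:single}. Along any sequence of networks covered by that theorem with $\sum_i\|w_{i\cdot}\|=o(\sum_id_i)$,
\[
\PoI=\frac{\psi(1)\,\E\theta_1}{\max_uR(u)\psi(u)}.
\]
\end{corollary}

For uniform valuations and linear service this equals $27/8$. The value that \cite{LCDW} found for Metcalfe's law thus holds for all graphs of growing average degree.

\section{The Exact Loss of Uniform Pricing}\label{sec:exact}

The exponential distribution is a boundary case, because its hazard rate is constant. When the hazard rate rises, the loss has a smaller order and can be computed. In this section service is linear and costs are allowed.

\begin{assumption}\label{ass}
The hazard rate $h$ is nondecreasing and the virtual value is bounded. The maximizer $p$ of $tS(t)^2$ is interior to the support, and $h$ is continuously differentiable near $p$ with $h'(p)>0$.
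\end{assumption}

The maximizer is unique, since $\log t+2\log S(t)$ is strictly concave. The distribution enters the answer through $p$ and
\[
\gamma=1+4p^2h'(p)>1,\qquad
\sigma^2=\E\big[(g_1-p)^2\,\one\{\theta_1\ge p\}\big]>0 .
\]
For the network and costs, put
\[
s_i^2=\|w_{i\cdot}\|^2+c_i^2,\qquad
T=\sum_i\frac{s_i^2}{d_i},\qquad
\rho=\max_i\frac{s_i}{d_i},\qquad
K=(\gamma D+W)^{-1}.
\]
The matrix $K$ exists and is positive definite because $-D\preceq W\preceq D$.

\begin{theorem}\label{thm:main}
Let valuations be i.i.d.\ and satisfy Assumption~\ref{ass}. Let service be linear on an undirected network, and let $\Pi_U$ be the profit of the uniform price $p$.
\begin{enumerate}
\item[(i)] For every such network and all costs, $\Pi_D-\Pi_U\le CT$, where $C$ depends only on $F$.
\item[(ii)] Fix $F$. Along any sequence of such networks and costs with $\rho\to0$,
\begin{equation}\label{eq:main}
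\Pi_D-\Pi_U=(1+o(1))\,\mathcal L,\qquad
\mathcal L:=\frac{\sigma^2\tr(WKW)+c^\top Kc}{4p}.
\end{equation}
Moreover, $\mathcal L/T$ lies between two positive constants that depend only on $F$.
\end{enumerate}
\end{theorem}

The proof occupies Appendix~\ref{app:main}. On an unweighted graph with costs at most $\bar c$, we have $T\le(1+\bar c^2)n$. Revenue grows with the number of links, while the loss is at most a constant per user.

The formula has the following interpretation. The realized valuations of user $i$'s neighbours, together with her cost, make admitting her at the margin worth an amount $b_i$ to the platform. The mechanism responds by changing her admission probability by $u_i$. To second order it gains
\[
b^\top u-p\,u^\top(\gamma D+W)u,
\]
whose maximum is $b^\top Kb/(4p)$. The expectation of this maximum is $\mathcal L$. The difficulty is to show that none of the $2^n$ admission sets, chosen after all valuations are seen, does appreciably better. With zero costs $\Pi_U=\Pi_P$, so the trace term is the value of collecting reports.

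\begin{corollary}\label{cor:graphs}
Take linear service and i.i.d.\ valuations satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] For unweighted graphs with bounded costs and minimum degree tending to infinity,
\[
\frac{\sigma^2}{4p(\gamma+1)}-o(1)\ \le\ \frac{\Pi_D-\Pi_U}{n}\ \le\
\frac{\sigma^2\gamma}{4p(\gamma^2-1)}+o(1).
\]
Complete graphs attain the lower limit, and the graphs $K_{d,d}$ attain the upper limit. For uniform valuations on $[0,1]$ the price is $1/3$ and the limits are $2/81$ and $4/81$.
\item[(ii)] Place the users on a cycle and let $w_{ij}$ be the reciprocal of their distance. With uniform valuations and zero costs,
\[
\frac{\Pi_D-\Pi_U}{\Pi_U}\sim\frac{\pi^2}{48\log^2n}.
\]
\end{enumerate}
\end{corollary}

These are computed in Appendix~\ref{app:graphs}. For uniform valuations, the relative loss under Metcalfe's law is therefore asymptotic to $1/(6n)$. Under the Zipf weights in (ii) it vanishes far more slowly, because each user's few closest contacts carry much of the randomness in her service.

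\section{Conclusion}

The asymptotic optimality of simple pricing extends from head counts to networks. With Lipschitz service and regular valuations whose virtual values are square-integrable, personalized prices suffice whenever externalities are spread over many small links. For linear service on undirected graphs with i.i.d.\ valuations and zero costs, the hazard rate governs how well one price does. At degree $d$, the worst relative loss is a constant if the hazard rate decreases at the price, has order $d^{-1/2}$ for exponential valuations, and has order $d^{-1}$ under Assumption~\ref{ass}, with the constant given by \eqref{eq:main}. We have not determined the corresponding constant for directed networks or nonlinear service.

\appendix

\section{Proof of Proposition \ref{prop:virtual}}\label{app:virtual}

User $i$ is a single-parameter agent with allocation $x_i\phi_i(x)$. By the payment identity \cite{Myerson}, her expected payment in any feasible mechanism is at most $\E[g_ix_i\phi_i(x)]$. Equality is attainable if her allocation is nondecreasing in $\theta_i$. Choose a maximizer of $H$ as a function of $(g_1,\dots,g_n)$. Comparing the optimality conditions at two values of $g_i$ shows that $x_i\phi_i(x)$ is nondecreasing in $g_i$, and hence in $\theta_i$. This proves the first claim.

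For $t$ in the support, $\E[g_i\one\{\theta_i\ge t\}]=tS_i(t)$, and a price below the support can be raised without loss. So posted prices earn $\E H(x)$ for the corresponding threshold rules. Conversely, fix local rules for all users but $i$. Then $\E H(x)$ is a constant plus $\E[x_i(Ag_i+B)]$, where $A=\E\phi_i(x)\ge0$ and $B$ is a constant. A threshold rule maximizes this. The rules can therefore be replaced by thresholds one at a time without loss. The maximum is attained because the sets $Z_i$ below are compact. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Two lemmas come first. The first is the standard contraction principle \cite{LT}, with an additive term.

\begin{lemma}\label{lem:contr}
Let $A_0,A_1,\dots,A_n$ be bounded real functions on a set, and let $\chi_i:\R\to\R$ be $1$-Lipschitz. Then
\[
\E\sup_y\Big[A_0(y)+\sum_{i\ge1}\zeta_i\chi_i(A_i(y))\Big]
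\le\E\sup_y\Big[A_0(y)+\sum_{i\ge1}\zeta_iA_i(y)\Big].
\]
\end{lemma}

\begin{proof}
By conditioning on the other signs and treating one index at a time, it suffices to take $n=1$. Twice the left side is then
\[
\sup_{y,y'}\big[A_0(y)+A_0(y')+\chi_1(A_1(y))-\chi_1(A_1(y'))\big]
\le\sup_{y,y'}\big[A_0(y)+A_0(y')+|A_1(y)-A_1(y')|\big].
\]
By symmetry in $y$ and $y'$ the absolute value can be removed, which gives twice the right side.
\end{proof}

Let $v_1,\dots,v_n$ be independent integrable random vectors in $\R^k$, and let $v_1',\dots,v_n'$ be an independent copy. Define
\[
Z_i=\big\{\E[z(v_i)v_i]:\ z:\R^k\to[0,1]\text{ measurable}\big\},\qquad
\widehat Z_i=\operatorname{conv}\big(Z_i\cup\{v_i,v_i'\}\big).
\]
The set $Z_i$ is convex and contains $0$. It is compact, being a weak-$*$ continuous image of a weak-$*$ compact set. A linear functional $\Lambda$ has maximum $\E\Lambda(v_i)_+$ on $Z_i$. Write $Z=\prod_iZ_i$ and $\widehat Z=\prod_i\widehat Z_i$.

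Let $J(y_1,\dots,y_n)$ be affine in each block $y_i\in\R^k$, and put $\Loc(J)=\max_ZJ$. This is the best expected value of $J(z_1v_1,\dots,z_nv_n)$ under local rules. Let $\ell(y)=\sum_i\ell_i(y_i)$ be linear, and put
\[
\Delta=\E\max_{z\in\{0,1\}^n}(J-\ell)(z_1v_1,\dots,z_nv_n)-\Loc(J).
\]

\begin{lemma}\label{lem:comp}
(i) We have
\[
\Delta\le\E\max_{y\in\widehat Z}\Big[2\sum_i\zeta_i\langle v_i,\nabla_iJ(y)\rangle-\ell(y)\Big].
\]
(ii) Suppose that $J(y)=\sum_{i<j}B_{ij}(y_i,y_j)+\sum_iL_i(y_i)$, with $B_{ij}$ bilinear and $L_i$ linear. Set $B_{ji}(y_j,y_i)=B_{ij}(y_i,y_j)$. Then
\[
\Delta\le3\sum_j\E\Big(2\sum_{i\ne j}\zeta_iB_{ij}(v_i,v_j)-\ell_j(v_j)\Big)_+ .
\]
\end{lemma}

\begin{proof}
All expressions below are bounded by a multiple of $\prod_i(1+\|v_i\|+\|v_i'\|)$, which is integrable.

(i) Fix $v$. For $t\in[0,1]$ let
\[
V(t)=\max_{\bar y\in Z,\ z\in[0,1]^n}(J-t\ell)(y),\qquad y_i=(1-t)\bar y_i+tz_iv_i .
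\]
Then $V(0)=\Loc(J)$, and $V(1)$ is the maximum appearing in $\Delta$. The function $V$ is a maximum of uniformly Lipschitz functions of $t$, so it is Lipschitz.

Suppose that $V$ is differentiable at $t\in(0,1)$, and take a maximizer $(\bar y,z)$. With this maximizer held fixed, the objective lies below $V$ and touches it at $t$. Hence
\[
V'(t)=\sum_i\big\langle z_iv_i-\bar y_i,\nabla_i(J-t\ell)(y)\big\rangle-\ell(y).
\]
The gradient in block $i$ does not depend on that block, and the weights $t$ and $1-t$ are positive. So $z_i$ and $\bar y_i$ each maximize the corresponding linear functional. Writing
$\chi_i(v,y)=\big(\langle v,\nabla_iJ(y)\rangle-t\ell_i(v)\big)_+$, we get
\[
V'(t)=\sum_i\big(\chi_i(v_i,y)-\E_{v'}\chi_i(v_i',y)\big)-\ell(y)
\le\E_{v'}\max_{y\in\widehat Z}\Big[\sum_i\big(\chi_i(v_i,y)-\chi_i(v_i',y)\big)-\ell(y)\Big].
\]
The inequality holds because the maximizing $y$ lies in $\widehat Z$ for every $v'$.

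Integrate over $t$ and take expectations. Exchanging $v_i$ and $v_i'$ preserves both the joint law and the set $\widehat Z$, so we may multiply the $i$th difference by $\zeta_i$. Split the maximum into a part containing the $\chi_i(v_i,y)$ and a part containing the $\chi_i(v_i',y)$, giving each half of $\ell$. The two parts have the same law. Thus
\[
\Delta\le\int_0^1\E\max_{y\in\widehat Z}\Big[2\sum_i\zeta_i\chi_i(v_i,y)-\ell(y)\Big]dt .
\]
Now apply Lemma~\ref{lem:contr} conditionally on $v$ and $v'$.

(ii) The bracket in (i) equals $2\sum_i\zeta_iL_i(v_i)+\sum_j\Lambda_j(y_j)$, where
\[
\Lambda_j(y_j)=2\sum_{i\ne j}\zeta_iB_{ij}(v_i,y_j)-\ell_j(y_j).
\]
The first sum has mean zero and does not involve $y$. For the second,
\[
\max_{\widehat Z_j}\Lambda_j\le\max_{Z_j}\Lambda_j+\Lambda_j(v_j)_++\Lambda_j(v_j')_+ .
\]
The functional $\Lambda_j$ is independent of $(v_j,v_j')$. Each of the three terms therefore has expectation $\E\Lambda_j(v_j)_+$.
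\end{proof}

\begin{proof}[Proof of the theorem]
Extend each $\phi_i$ multilinearly to $[0,1]^n$. Take $v_i=(g_i,1)$, $y_i=(r_i,q_i)$, $\ell=0$ and
\[
J(y)=\sum_i\big(r_i\phi_i(q_1,\dots,q_n)-c_iq_i\big).
\]
This is affine in each block because $\phi_i$ does not depend on $q_i$. By Proposition~\ref{prop:virtual}, $\Delta=\Pi_D-\Pi_P$. We have
\[
\sum_j\zeta_j\langle v_j,\nabla_jJ\rangle
=\sum_j\zeta_jg_j\phi_j+\sum_ir_i\sum_j\zeta_j\partial_j\phi_i-\sum_j\zeta_jc_j .
\]
On $\widehat Z_i$ we have $q_i\in[0,1]$ and $|r_i|\le\max(|g_i|,|g_i'|,\E|g_i|)$. This last maximum is independent of the signs and has mean at most $\sqrt3\,\Gamma\le2\Gamma$. Multilinear functions attain their extrema at vertices of the cube, so Lemma~\ref{lem:comp}(i) gives \eqref{eq:width}.

Now assume \eqref{eq:service} and put $\tau_i=\|w_{i\cdot}\|$. If $\tau_i>0$, let $\tilde\psi_i(u)$ be the average of $\psi_i$ over $[u-\tau_i,u+\tau_i]$. If $\tau_i=0$, then $\phi_i$ is constant and we leave it unchanged. For $\tau_i>0$,
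\[
|\tilde\psi_i-\psi_i|\le\tau_i/2,\qquad|\tilde\psi_i'|\le1,\qquad
\tilde\psi_i'\text{ is }(1/\tau_i)\text{-Lipschitz}.
\]
Replacing $\psi_i$ by $\tilde\psi_i$ changes each of $\Pi_D$ and $\Pi_P$ by at most $\Gamma\sum_i\tau_i/2$. For the new service functions $\tilde\phi_i$, Taylor's theorem gives
\[
\big|\partial_j\tilde\phi_i(x)-w_{ij}\tilde\psi_i'((Wx)_i)\big|\le\frac{w_{ij}^2}{2\tau_i}.
\]
Hence $\E\max_x|\sum_j\zeta_j\partial_j\tilde\phi_i(x)|\le\E|\sum_j\zeta_jw_{ij}|+\tau_i/2\le3\tau_i/2$. Also, Lemma~\ref{lem:contr}, applied conditionally on the $g_i$, gives
\[
\E\max_x\sum_i\zeta_ig_i\tilde\phi_i(x)\le\E\max_x\sum_i\zeta_ig_i(Wx)_i
=\sum_j\E\Big(\sum_i\zeta_ig_iw_{ij}\Big)_+\le\frac\Gamma2\sum_j\|w_{\cdot j}\|.
\]
Substituting in \eqref{eq:width} and adding the smoothing error proves \eqref{eq:norms}.
\end{proof}

\section{Proof of Theorem \ref{thm:single} and Corollary \ref{cor:poi}}\label{app:single}

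Let $M=R(q)\psi(q)>0$, and let $\alpha+\beta u$ be the tangent to $\psi$ at $q$. Then $\alpha,\beta\ge0$. The function $R(u)(\alpha+\beta u)$ is log-concave, and at $q$ it has the same value and one-sided derivatives as $R\psi$. Its maximum on $[0,1]$ is therefore $M$.

Take two prices $t_1,t_2$ in the support or infinite, and let $q_1,q_2$ be their acceptance probabilities. Put $m=(q_1+q_2)/2$ and $k=\sqrt{q_1q_2}\le m$. Since $h$ is nondecreasing, $S$ is log-concave, so $(t_1+t_2)/2\le S^{-1}(k)$ when $k>0$. It follows that $R(q_1)q_2+R(q_2)q_1\le2kR(k)$, and this also holds when $k=0$. By concavity of $R$,
\begin{equation}\label{eq:edge}
R(q_1)(\alpha+\beta q_2)+R(q_2)(\alpha+\beta q_1)\le2\alpha R(m)+2\beta kR(k)\le2M .
\end{equation}
For the last step, the middle expression is at most $2R(k)(\alpha+\beta k)$ if $R(k)\ge R(m)$, and at most $2R(m)(\alpha+\beta m)$ otherwise.

In both cases (a) and (b), $\phi_i(x)\le\sum_jw_{ij}(\alpha+\beta x_j)$. Summing \eqref{eq:edge} over the links, with their weights, gives $\Pi_P\le M\sum_id_i$.

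In case (a) the uniform price earns exactly $M\sum_id_i=pq^2\sum_id_i$. In case (b) it earns
\[
R(q)\sum_i\E\psi((Wx)_i)\ge nM-R(q)\sum_i\E|(Wx)_i-q|\ge nM-\frac\Gamma2\sum_i\|w_{i\cdot}\|,
\]
because $R(q)\le\E|g_1|\le\Gamma$. Adding \eqref{eq:norms} proves the theorem. The same estimates give $\Pi_D=M\sum_id_i+O(\sum_i\|w_{i\cdot}\|)$, which proves the corollary. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

(i) Here $g_i=\theta_i-1$ and $p=1/2$, so Theorem~\ref{thm:single} gives $\Pi_P=d^2/e$ and the upper bound. Let $A$ and $B$ be the two sides of the graph. Admitting all of $A$, together with the users of $B$ who have $g_i>0$, gives virtual surplus
\[
H_A=\Big(\sum_{A}g_i\Big)\Big(\sum_B\one\{g_i>0\}\Big)+d\sum_B(g_i)_+ .
\]
Define $H_B$ symmetrically. Since $\E g_i=0$ and $\Pr(g_i>0)=\E(g_i)_+=1/e$, both $H_A$ and $H_B$ have mean $d^2/e$. Replacing the count in $H_A$ by its mean $d/e$ changes $H_A$ by $O(d)$ in $L^2$. So, up to $O(d)$ in $L^2$,
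\[
H_A-H_B=d\Big(\sum_Bk_i-\sum_Ak_i\Big),\qquad k_i=(g_i)_+-g_i/e .
\]
The $k_i$ are i.i.d.\ with finite positive variance. By the central limit theorem, $\E|H_A-H_B|=\Omega(d^{3/2})$. Finally,
\[
\Pi_D\ge\E\max(H_A,H_B)=d^2/e+\tfrac12\E|H_A-H_B|.
\]

(ii) Let $p$ be the maximizer. Every uniform price earns at most $2pS(p)^2d^2$. Near $p$ the function $\log S$ is strictly convex, so $S(p-t)S(p+t)>S(p)^2$ for some small $t>0$. Posting $p-t$ on one side and $p+t$ on the other earns $2pS(p-t)S(p+t)d^2$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix $C$ denotes a constant that depends only on $F$ and may change from line to line. We expand the objective around the uniform price, prove three lemmas, and then prove the theorem.

\subsection*{Expansion around the uniform price}

Put $q=S(p)$. The first-order condition for $p$ is $2ph(p)=1$, so the virtual value at $p$ is $-p$ and its derivative there is $\gamma$. The virtual value is strictly increasing. Define the \emph{margin} of user $i$ by
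\[
a_i=g_i+p .
\]
It is bounded, and near $0$ it has a continuous density whose value at $0$ is
\begin{equation}\label{eq:nu}
\nu=\frac{h(p)q}{\gamma}=\frac{q}{2p\gamma}.
\end{equation}
In particular, $\Pr(|a_i|\le t)\le Ct$ for all $t>0$.

The uniform price admits $x_i^*=\one\{a_i\ge0\}$, and $\Pi_U=\E H(x^*)$. Every admission vector has the form $x^*+\delta$, where $\delta_i=-\sgn(a_i)z_i$, $z_i\in\{0,1\}$ and $\sgn0=1$. We call such a $\delta$ a \emph{deviation}. Set
\[
\xi_j=(g_j-p)x_j^*,\quad b=W\xi-c,\quad
Q(\delta)=\sum_{i,j}w_{ij}g_i\delta_i\delta_j,\quad
P(\delta)=\sum_id_i|a_i||\delta_i| .
\]
The $\xi_j$ are i.i.d.\ with mean $0$ and variance $\sigma^2$.

Let $G(\delta)=H(x^*+\delta)-H(x^*)$, so that $\Pi_D-\Pi_U=\E\max_\delta G(\delta)$. The coefficient of $\delta_i$ in the linear part of $G$ is
\[
g_i(Wx^*)_i+\sum_jw_{ij}g_jx_j^*-c_i=a_i(Wx^*)_i+b_i .
\]
Since $a_i\delta_i=-|a_i||\delta_i|$, we obtain the identity
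\begin{equation}\label{eq:G}
G(\delta)=b^\top\delta+Q(\delta)-qP(\delta)+\sum_ia_i\delta_i\big(W(x^*-q\one)\big)_i .
\end{equation}
We also have
\begin{equation}\label{eq:order}
(\gamma-1)D\preceq K^{-1}\preceq(\gamma+1)D .
\end{equation}
Since $T=\tr(WD^{-1}W)+c^\top D^{-1}c$, this gives $T/C\le\mathcal L\le CT$, which is the last assertion of the theorem.

\subsection*{Three lemmas}

Call nonnegative random variables $Y_1,\dots,Y_n$ a \emph{noise family} if each $Y_i$ is independent of $\theta_i$ and $\E Y_i^4\le Cs_i^4$. If the $X_j$ are independent, centred and bounded by $C$, and $(X_j)_{j\neq i}$ is independent of $\theta_i$ for each $i$, then the variables $|(WX)_i|$ form a noise family. So do the variables $|b_i|$, and so does the sum of two noise families.

\begin{lemma}\label{lem:noise}
Let $\epsilon,\eta>0$. If $Y_i\ge0$ is independent of $\theta_i$, then
\begin{equation}\label{eq:n1}
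\E(Y_i-\epsilon d_i|a_i|)_+\le\frac{C\,\E Y_i^2}{\epsilon d_i}.
\end{equation}
For a noise family,
\begin{equation}\label{eq:n2}
\sum_i\E\big[(Y_i-\epsilon d_i|a_i|)_+\one\{|a_i|>\eta\}\big]\le\frac{C\rho T}{\epsilon^2\eta},
\qquad
\sum_i\E(Y_i-\epsilon d_i)_+\le\frac{C\rho T}{\epsilon^2}.
\end{equation}
\end{lemma}

\begin{proof}
The variable in \eqref{eq:n1} is at most $Y_i\one\{|a_i|<Y_i/(\epsilon d_i)\}$. Given $Y_i$, its mean is at most $CY_i^2/(\epsilon d_i)$. If also $|a_i|>\eta$, it vanishes unless $Y_i>\epsilon d_i\eta$. The $i$th term of the first sum in \eqref{eq:n2} is therefore at most $C\,\E Y_i^3/(\epsilon^2d_i^2\eta)$. For the second sum, use $(Y_i-\epsilon d_i)_+\le Y_i^3/(\epsilon d_i)^2$. Both bounds now follow from $\sum_is_i^3/d_i^2\le\rho T$.
\end{proof}

The next lemma says that, under local rules, the interaction $Q$ is dominated by a fixed fraction of the penalty $qP$. For a measurable function $z$ from valuations to $[0,1]$, write
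\[
u=\E[-\sgn(a_1)z(\theta_1)],\qquad
m=\E[|a_1|z(\theta_1)],\qquad
r=\E[-g_1\sgn(a_1)z(\theta_1)]=-m-pu .
\]

\begin{lemma}\label{lem:stable}
There is $\lambda\in(0,q/4]$, depending only on $F$, such that the triples $(u_1,m_1,r_1)$ and $(u_2,m_2,r_2)$ of any two such functions satisfy
\[
r_1u_2+r_2u_1\le(q-2\lambda)(m_1+m_2).
\]
\end{lemma}

\begin{proof}
Let $L=q(m_1+m_2)-r_1u_2-r_2u_1$. Reversing the decision $x^*$ with probability $z_k(\theta)$ gives an admission rule with admission probability $q+u_k$ and expected admitted virtual value $pq+r_k$. Expanding, and using $r_k=-m_k-pu_k$,
\[
(pq+r_1)(q+u_2)+(pq+r_2)(q+u_1)=2pq^2-L .
\]
The support is bounded, because $g_1$ is bounded and $\theta_1\le g_1+1/h(p)$ when $\theta_1\ge p$. Choose $t_k$ in the support with $S(t_k)=q+u_k$. A threshold maximizes admitted virtual value for a given admission probability, so $pq+r_k\le t_kS(t_k)$. Thus
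\[
L\ge\Phi(p,p)-\Phi(t_1,t_2),\qquad\Phi(t_1,t_2)=(t_1+t_2)S(t_1)S(t_2).
\]
The function $\log\Phi$ is concave. At $(p,p)$ its gradient vanishes and its Hessian is at most $-h'(p)$ times the identity. So $(p,p)$ is the unique maximizer of $\Phi$, and by compactness
\[
\Phi(p,p)-\Phi(t_1,t_2)\ge\big((t_1-p)^2+(t_2-p)^2\big)/C .
\]
Since $|u_k|=|S(t_k)-S(p)|\le C|t_k-p|$, we get $u_1^2+u_2^2\le CL$.

On the other hand,
\[
L=q(m_1+m_2)+m_1u_2+m_2u_1+2pu_1u_2\ge\frac q2(m_1+m_2)-C(u_1^2+u_2^2),
\]
where we used $|u_k|\le q/2+u_k^2/(2q)$ and $m_k\le C$. Together the two inequalities give $m_1+m_2\le CL$, which proves the lemma.
\end{proof}

We now pass from local rules to deviations chosen with knowledge of all valuations.

\begin{lemma}\label{lem:far}
For $\eta\ge0$, let $M_\eta$ be the maximum of $Q(\delta)-(q-\lambda)P(\delta)$ over deviations supported on $\{i:|a_i|>\eta\}$. Then $\E M_0\le CT$, and $\E M_\eta\le C\rho T/\eta$ for $\eta>0$.
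\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:comp}(ii) with
\[
v_i=\one\{|a_i|>\eta\}\,\big(-\sgn a_i,\ |a_i|,\ -g_i\sgn a_i\big),\qquad y_i=(u_i,m_i,r_i),
\]
\[
J(y)=\sum_{i<j}w_{ij}\big[r_iu_j+r_ju_i-(q-2\lambda)(m_i+m_j)\big],\qquad
\ell(y)=\lambda\sum_id_im_i .
\]
The maximum of $J-\ell$ over $z\in\{0,1\}^n$ is $M_\eta$, and $\Loc(J)\le0$ by Lemma~\ref{lem:stable}. Since the coordinates of $v_j$ are bounded,
\[
\E M_\eta\le3\sum_j\E\big[(Y_j-\lambda d_j|a_j|)_+\one\{|a_j|>\eta\}\big],
\]
where
\[
Y_j=C\Big|\sum_iw_{ij}\zeta_iv_i^{(1)}\Big|+C\Big|\sum_iw_{ij}\zeta_iv_i^{(3)}\Big|
\]
and superscripts denote coordinates. The $Y_j$ form a noise family, so Lemma~\ref{lem:noise} gives both claims.
\end{proof}

\subsection*{Proof of part (i)}

The variables $Y_i=|b_i|+C|(W(x^*-q\one))_i|$ form a noise family. Almost surely no margin is zero. By \eqref{eq:G}, every deviation then satisfies
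\[
G(\delta)\le\sum_i(Y_i-\lambda d_i|a_i|)_++M_0 .
\]
By \eqref{eq:n1} and Lemma~\ref{lem:far}, the right side has expectation at most $CT$. \qed

\subsection*{Proof of part (ii)}

Fix a small $\epsilon\in(0,\lambda/4)$. We let $\rho\to0$ first and $\epsilon\to0$ afterwards. We use a window $\eta\in[\rho^{1/2},\rho^{1/4}]$, and every $o(\cdot)$ below is uniform over these $\eta$. Call user $i$ \emph{near} if $|a_i|\le\eta$ and \emph{far} otherwise. Let $I_i$ indicate that $i$ is near, and let $\iota=\E I_i\le C\eta$. We use the noise family
\[
Y_i=\big|(W(x^*-q\one))_i\big|+\big|(W(I-\iota\one))_i\big| .
\]
For every deviation,
\begin{equation}\label{eq:E1}
\sum_i|a_i||\delta_i|Y_i\le\epsilon P(\delta)+E_1,\qquad
E_1:=C\sum_i(Y_i-\epsilon d_i)_+ .
\end{equation}
By \eqref{eq:n2}, $\E E_1=o(T)$.

\paragraph{Step 1: making $b$ independent of the near users.}
Let $\mu=\E[\xi_j\mid I_j=0]$. Since $\xi_j$ is centred and bounded, $\mu=O(\eta)$. If $j$ is far, put $\tilde\xi_j=\xi_j-\mu$. If $j$ is near, draw $\tilde\xi_j$ afresh from the law of $\xi_j-\mu$ given $I_j=0$.

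The $\tilde\xi_j$ are i.i.d., centred and bounded. The conditional law of $\tilde\xi_j$ given $(I_j,I_ja_j)$ is always the same, so $\tilde\xi$ is independent of $(I_j,I_ja_j)_{j\le n}$. Also $\E(\xi_j-\tilde\xi_j)^2\le C\eta$.

Put $\tilde b=W\tilde\xi-c$. The variance of $\tilde\xi_j$ tends to $\sigma^2$, so
\begin{equation}\label{eq:L}
\E\,\frac{\tilde b^\top K\tilde b}{4p}=(1+o(1))\mathcal L .
\end{equation}
The difference $b_i-\tilde b_i$ is independent of $\theta_i$ and has second moment at most $C\eta s_i^2$. For every deviation,
\begin{equation}\label{eq:E2}
|(b-\tilde b)^\top\delta|\le\epsilon P(\delta)+E_2,\qquad
E_2:=\sum_i\big(|b_i-\tilde b_i|-\epsilon d_i|a_i|\big)_+ .
\end{equation}
By \eqref{eq:n1}, $\E E_2\le C\eta T/\epsilon=o(T)$.

\paragraph{Step 2: separating near and far users.}
Write $\delta=\delta^{\rm n}+\delta^{\rm f}$ for the restrictions of a deviation to the near and far users. Note that $(WI)_i\le\iota d_i+Y_i$. Substituting $g_i=a_i-p$ gives
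\[
Q(\delta^{\rm n})\le-p(\delta^{\rm n})^\top W\delta^{\rm n}
+\iota P(\delta)+\sum_i|a_i||\delta_i|\,\big|(W(I-\iota\one))_i\big| .
\]
The cross terms satisfy
\[
Q(\delta)-Q(\delta^{\rm n})-Q(\delta^{\rm f})\le C\sum_j|\delta_j^{\rm f}|(WI)_j
\le CX_\eta(\delta)+C\sum_jY_j|\delta_j^{\rm f}|,
\]
where $X_\eta(\delta)=\sum_jd_j|\delta_j|\,\eta\,\one\{|a_j|>\eta\}$.

Insert these two bounds, \eqref{eq:E1}, and \eqref{eq:E2} for $\delta^{\rm n}$ into \eqref{eq:G}. Once $\iota\le\epsilon$, we obtain
\begin{equation}\label{eq:split}
G(\delta)\le\mathrm{Near}_\eta+\mathrm{Far}_\eta+E_1+E_2+\big(CX_\eta(\delta)-\epsilon P(\delta)\big),
\end{equation}
where
\begin{align*}
\mathrm{Near}_\eta&=\max_{\delta\text{ on near users}}
\big[\tilde b^\top\delta-p\,\delta^\top W\delta-(q-4\epsilon)P(\delta)\big],\\
\mathrm{Far}_\eta&=\max_{\delta\text{ on far users}}
\Big[\sum_j(|b_j|+CY_j)|\delta_j|+Q(\delta)-(q-3\epsilon)P(\delta)\Big].
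\end{align*}

We remove the last term of \eqref{eq:split} by averaging over the window. Let $\delta$ maximize $G$. This choice does not depend on $\eta$. Give $\eta$ the density $4/(\eta\log(1/\rho))$ on $[\rho^{1/2},\rho^{1/4}]$. The average of $\eta\,\one\{|a_j|>\eta\}$ is at most $4|a_j|/\log(1/\rho)$, so the average of $X_\eta(\delta)$ is at most $4P(\delta)/\log(1/\rho)$. For small $\rho$, the last term of \eqref{eq:split} thus has nonpositive average. Consequently
\begin{equation}\label{eq:two}
\Pi_D-\Pi_U\le\sup_\eta\big(\E\,\mathrm{Near}_\eta+\E\,\mathrm{Far}_\eta\big)+o(T).
\end{equation}

\paragraph{Step 3: the far users contribute $o(T)$.}
Since $4\epsilon\le\lambda$,
\[
\mathrm{Far}_\eta\le M_\eta+\sum_j\big(|b_j|+CY_j-\epsilon d_j|a_j|\big)_+\one\{|a_j|>\eta\}.
\]
By Lemma~\ref{lem:far} and \eqref{eq:n2}, its expectation is at most $C\rho T/(\epsilon^2\eta)=o(T)$.

\paragraph{Step 4: the near users contribute at most the claimed amount.}
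Condition on $\tilde b$. By Step 1, this does not change the joint law of the independent vectors $v_i=I_i(-\sgn a_i,|a_i|)$. Apply Lemma~\ref{lem:comp}(ii) with $y_i=(u_i,m_i)$ and
\[
J(y)=\tilde b^\top u-p\,u^\top Wu-(q-5\epsilon)\sum_id_im_i,\qquad
\ell(y)=\epsilon\sum_id_im_i .
\]
This gives
\[
\E[\mathrm{Near}_\eta\mid\tilde b]\le\Loc(J)
+3\sum_j\E\Big(4p\Big|\sum_iw_{ij}\zeta_iI_i\sgn a_i\Big|-\epsilon d_j|a_j|\Big)_+ .
\]
The inner sum has second moment at most $\iota s_j^2$. By \eqref{eq:n1}, the last term is at most $C\eta T/\epsilon=o(T)$.

It remains to bound $\Loc(J)$. For small $\rho$, the density of $a_i$ on $[-\eta,\eta]$ is at most $(1+\epsilon)\nu$. Suppose a local rule selects mass $\alpha$ in $[-\eta,0)$ and mass $\beta$ in $[0,\eta]$. Then $u_i=\alpha-\beta$. The value of $m_i$ is smallest when the selected mass is as close to $0$ as possible, so
\[
m_i\ge\frac{\alpha^2+\beta^2}{2(1+\epsilon)\nu}\ge\frac{u_i^2}{2(1+\epsilon)\nu}.
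\]
Put $\gamma_\epsilon=\gamma(1-5\epsilon/q)/(1+\epsilon)$. By \eqref{eq:order}, $\gamma_\epsilon D+W\succeq(1-C\epsilon)K^{-1}$. Using \eqref{eq:nu}, for small $\epsilon$ we get
\[
\Loc(J)\le\max_{u\in\R^n}\big[\tilde b^\top u-p\,u^\top(\gamma_\epsilon D+W)u\big]
\le\frac{\tilde b^\top K\tilde b}{4p(1-C\epsilon)} .
\]
Combine this with \eqref{eq:L}, \eqref{eq:two}, Step 3 and $T\le C\mathcal L$, and then let $\epsilon\to0$. We obtain
\[
\limsup\,(\Pi_D-\Pi_U)/\mathcal L\le1 .
\]

\paragraph{Step 5: a matching deviation.}
Take $\eta=\rho^{1/2}$, and set
\[
u=\frac{K\tilde b}{2p},\qquad\hat u_i=u_i\one\{|u_i|\le\nu\eta/2\}.
\]
By \eqref{eq:order} and \eqref{eq:L}, $\E\sum_id_iu_i^2\le CT$.

We first show that the truncation is negligible. The equation $\gamma d_iu_i=\tilde b_i/(2p)-(Wu)_i$ and the triangle inequality in $L^2$ give
\[
\gamma\max_i\|u_i\|_{L^2}\le C\rho+\max_i\|u_i\|_{L^2}.
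\]
Hence $\|u_i\|_{L^2}\le C\rho$ for every $i$. Each $u_i$ is a constant plus a linear combination of the $\tilde\xi_j$, which are i.i.d., centred and bounded, with variance bounded below. Therefore
\[
\E u_i^4\le C(\E u_i^2)^2\le C\rho^2\,\E u_i^2,
\]
and so
\[
\E\sum_id_i(u_i-\hat u_i)^2\le\frac C{\eta^2}\sum_id_i\E u_i^4\le C\rho T .
\]
Completing the square and using \eqref{eq:order} and \eqref{eq:L},
\begin{equation}\label{eq:trunc}
\E\big[\tilde b^\top\hat u-p\,\hat u^\top K^{-1}\hat u\big]
=\E\,\frac{\tilde b^\top K\tilde b}{4p}-p\,\E\big[(u-\hat u)^\top K^{-1}(u-\hat u)\big]
=\mathcal L+o(T).
\end{equation}

Now define a deviation. If $\hat u_i>0$, let $\delta_i=1$ when $a_i$ lies in the interval $[-\tau_i,0)$ that has prior probability $\hat u_i$. If $\hat u_i<0$, let $\delta_i=-1$ when $a_i$ lies in the interval $[0,\tau_i]$ that has prior probability $|\hat u_i|$. In all other cases let $\delta_i=0$.

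For small $\rho$ the density of $a_i$ on the window is at least $\nu/2$, so these intervals exist and $\tau_i\le\eta$. Thus $\delta_i$ is a function of $\tilde b$ and $(I_i,I_ia_i)$. By Step 1, given $\tilde b$ the $\delta_i$ are independent, and
\[
\E[\delta_i\mid\tilde b]=\hat u_i,\qquad
m_i:=\E\big[|a_i||\delta_i|\,\big|\,\tilde b\big]=(1+o(1))\frac{\hat u_i^2}{2\nu},\qquad
\E[g_i\delta_i\mid\tilde b]=-p\hat u_i-m_i .
\]
The $o(1)$ is uniform, by continuity of the density at $0$. In particular $\E P(\delta)\le CT$. Also $|\sum_{i,j}w_{ij}m_i\hat u_j|\le C\eta\sum_id_im_i$. By \eqref{eq:nu} and \eqref{eq:trunc},
\[
\E\big[\tilde b^\top\delta+Q(\delta)-qP(\delta)\big]
=\E\big[\tilde b^\top\hat u-p\,\hat u^\top(\gamma D+W)\hat u\big]+o(T)=\mathcal L+o(T).
\]
The remaining terms of \eqref{eq:G} are controlled by \eqref{eq:E1} and \eqref{eq:E2}, which hold for every deviation. Hence
\[
\Pi_D-\Pi_U\ge\E G(\delta)\ge\mathcal L-2\epsilon\,\E P(\delta)-o(T)\ge(1-C\epsilon-o(1))\mathcal L .
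\]
Letting $\epsilon\to0$ completes the proof. \qed

\section{Proof of Corollary \ref{cor:graphs}}\label{app:graphs}

(i) Here $s_i^2=d_i+c_i^2$, so $\rho\to0$. By \eqref{eq:order}, $c^\top Kc=o(n)$.

Let $A=D^{-1/2}WD^{-1/2}$, with eigenvalues $\lambda_k\in[-1,1]$ and orthonormal eigenvectors $f_k$. Put $\omega_k=\lambda_k^2f_k^\top Df_k\ge0$. Then
\[
\tr(WKW)=\sum_k\frac{\omega_k}{\gamma+\lambda_k},\qquad
\sum_k\omega_k=\tr(DA^2)=n,\qquad
\sum_k\omega_k\lambda_k=\tr(DA^3)\ge0 .
\]
For $t\in[-1,1]$,
\[
\frac1{\gamma+1}\le\frac1{\gamma+t}\le\frac{\gamma-t}{\gamma^2-1}.
\]
Thus $n/(\gamma+1)\le\tr(WKW)\le n\gamma/(\gamma^2-1)$, and Theorem~\ref{thm:main} gives the two bounds.

On the complete graph, the eigenvalue $1$ has weight $n-1$, so the lower limit is attained. On $K_{d,d}$, the eigenvalues $1$ and $-1$ each have weight $n/2$, so the upper limit is attained. For uniform valuations, $p=1/3$, $\gamma=2$ and
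\[
\sigma^2=\int_{1/3}^1(2\theta-4/3)^2\,d\theta=\frac8{81}.
\]
Hence $\sigma^2/(4p)=2/27$, and the limits are $2/81$ and $4/81$.

(ii) All degrees equal $d\sim2\log n$, and $\|w_{i\cdot}\|^2\to\pi^2/3$, so $\rho\to0$. The eigenvalues $\mu_k\in[-d,d]$ of the circulant matrix $W$ are the discrete Fourier transform of its first row. By the Hausdorff--Young inequality,
\[
\frac1n\sum_k|\mu_k|^3\le\Big(\sum_jw_{1j}^{3/2}\Big)^2=O(1).
\]
Therefore
\[
\tr(WKW)=\sum_k\frac{\mu_k^2}{2d+\mu_k}=\frac{\tr W^2}{2d}+O\Big(\frac n{d^2}\Big)\sim\frac{\pi^2n}{6d}.
\]
Multiplying by $2/27$ and dividing by $\Pi_U=4nd/27$ gives $\pi^2/(12d^2)\sim\pi^2/(48\log^2n)$. \qed

\end{document}
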